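\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amsthm,amsfonts}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{example}[theorem]{Example}
\newtheorem{remark}[theorem]{Remark}
\DeclareMathOperator{\rank}{rank}
\DeclareMathOperator{\adj}{adj}
\newcommand{\cI}{\mathcal I}
\newcommand{\cJ}{\mathcal J}
\newcommand{\E}{\mathbb E}

\begin{document}
\title{Superfast CUR Approximation of Random Matrices:\\ a Short Proof of Accuracy}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
An algorithm for low rank approximation (hereafter {\em LRA}) is called {\em superfast} if its cost is far below the number of input entries. Pan, Luan, Svadlenka, and Zhao showed that cross-approximation (hereafter {\em C-A}) and two simpler superfast algorithms are accurate with high probability (hereafter {\em whp}) on slightly perturbed random matrices of low rank. We give a short self-contained proof. An exact formula for the error, obtained by counting dimensions, replaces the perturbation theory of pseudo inverses. The moments of $\chi$ variables replace the theory of extreme singular values of Gaussian matrices. The proof covers dense, one-sided, and sparse inputs and generators of all sizes. For sparse inputs we make explicit a hypothesis that was used tacitly and correct an auxiliary estimate.
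\end{abstract}

\section{Introduction}

\subsection{Superfast LRA and the main result}

A {\em CUR LRA} of an $m\times n$ matrix $W$ is a product $CUR$ where $C$ consists of $l$ columns of $W$, $R$ consists of $k$ rows, and $U$ is computed from their intersection. It can be formed without reading most of $W$, and for this reason it can miss a large entry. The first main result of \cite{PLSZ17}, stated in Section 1.2 and elaborated in Sections 4 and 5 of that paper, says that such failures are rare:

\medskip
\noindent {\em The primitive, cynical, and C-A algorithms compute whp an accurate CUR LRA of any small perturbation of a factor-Gaussian or sparse factor-Gaussian matrix of rank $r$.}
\medskip

Our goal is a simpler proof of this {\bf main result}, which we state precisely as Theorem \ref{thmain}. We bound the ratio of the output error to the error of the best rank-$r$ approximation, in both spectral and Frobenius norms. After two or more C-A steps the ratio is $O(r\sqrt{mn})$. For the primitive algorithm with dense factors and $k,l\ge 2r$ it is $O(\sqrt{mn/(kl)})$, and this order is optimal. The perturbation may depend on the random factors in any way.

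\subsection{What we simplify}

The most direct earlier proof known to us is in \cite[Sections 3--6]{PLSZ19}. It streamlines that of \cite{PLSZ17} for the primitive algorithm and dense factors. One first constructs an exact decomposition $C'U'R'$ of the unperturbed matrix and compares it with $CUR$ factor by factor. One then invokes three substantial theorems: Wedin's bound on $U-U'$ \cite{W73}, the bound on the norm of a Gaussian matrix \cite{DS01}, and the bound on its pseudo inverse derived from the Wishart eigenvalue density \cite{CD05}, \cite{HMT11}.

We use neither the second decomposition nor any of these theorems. Our proof has three steps.
\begin{enumerate}
\item The error matrix is a product that has the perturbation as a factor (Theorem \ref{thexact}). Hence accuracy is controlled by one number $\alpha$ for the chosen rows and one number $\beta$ for the chosen columns.
\item A C-A step turns a bound on one of these numbers into a bound on the other (Theorem \ref{thstep}).
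\item The initial values of $\alpha$ and $\beta$ are bounded by computing scalar moments (Theorem \ref{thrnd}). Probability enters only here.
\end{enumerate}
We assume only textbook facts: basic properties of singular values, the moments of $\chi$ variables, Stirling's bound, and the inequalities of Jensen and Markov.

\subsection{Related works}

The numbers $\alpha$ and $\beta$ and error bounds proportional to $\alpha\beta$ go back to Goreinov, Tyrtyshnikov, and Zamarashkin \cite{GTZ97}, who cut the singular values of the intersection at a threshold; see also \cite{OZ18}. Hamm and Huang \cite[Theorem 4.6]{HH21} obtained such a bound for the rank-$r$ truncation used here, by means of pseudo inverse perturbation theory.

Closest to our Theorem \ref{thexact} is the work of Huang \cite[Theorem 3.1]{H26}, who finds its first order term by differentiating the truncated SVD and the pseudo inverse. Park and Nakatsukasa \cite{PN24} analyze other nuclei by using oblique projectors, as we do. For an $r\times r$ intersection the error is a Schur complement, and bounds of the type (\ref{eqpost}) are familiar from rank-revealing LU factorization \cite{HLY92}, \cite{P00}. We have not seen the exact formula stated for the truncated nucleus.

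Rank-revealing selection within a random sketch has been analyzed for incoherent inputs in \cite{CD13} and \cite{CY24}. Lemma \ref{lege} is due to Gu and Eisenstat \cite{GE96}, and we include a short proof. Testing an inverse on a random vector is an idea of Sankar, Spielman, and Teng \cite{SST06}, which B\"urgisser and Cucker \cite{BC10} applied to rectangular matrices. We use it with moments in place of tail probabilities, which yields the constant of \cite{HMT11} in a few lines.

\subsection{Organization of the paper}

Section \ref{sdef} contains definitions. Sections \ref{serr}--\ref{smain} carry out the three steps, with two computations deferred to the Appendix. Section \ref{sext} is not needed for the proof. There we recover the related estimates of \cite{PLSZ17} and \cite{PLSZ19} and explain the corrections for sparse inputs.

\section{Basic Definitions}\label{sdef}

\subsection{Matrices}

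Matrices are real. We write $\|\cdot\|$ for the spectral norm, $\|\cdot\|_F$ for the Frobenius norm, and $|\cdot|$ for either one. For a matrix $M$, let $M_{\cI,\cJ}$ be the submatrix with row set $\cI$ and column set $\cJ$, where a colon stands for all indices. Let $\sigma_j(M)$ be the $j$th largest singular value, $M^+$ the Moore--Penrose pseudo inverse, and $M_r$ a rank-$r$ truncation of the SVD. The matrix $M_r$ is a best approximation of rank at most $r$ in both norms.

Suppose that $B$ has independent columns, and let $d_i$ be the distance from the $i$th column to the span of the others. The $i$th row of $B^+$ lies in the range of $B$, is orthogonal to the other columns, and has inner product 1 with the $i$th column. Therefore
\begin{equation}\label{eqdist}
\|{\bf e}_i^TB^+\|=1/d_i .
\end{equation}

\subsection{Canonical CUR LRA and three superfast algorithms}

We follow the terminology of \cite{PLSZ17}. Sets $\cI$ of $k\ge r$ rows and $\cJ$ of $l\ge r$ columns define a {\em generator} $K$, a {\em nucleus} $U$, and the {\em canonical} CUR LRA $CUR$ of $W$:
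$$K:=W_{\cI,\cJ},\qquad U:=(K_r)^+,\qquad C:=W_{:,\cJ},\qquad R:=W_{\cI,:}.$$
If $\sigma_r(K)>0$, then the SVD of $K$ shows that
\begin{equation}\label{equ}
UKU=U,\qquad \rank(U)=r,\qquad \|KU\|=\|UK\|=1,\qquad \|U\|=1/\sigma_r(K).
\end{equation}

Fix $h\ge1$ and write $t_s:=\sqrt{1+(s-r)rh^2}$. A {\em column step} is applied to a submatrix $M=W_{\cI,\cJ}$ of rank at least $r$, called a {\em sketch}. It finds a matrix $B$ of $r$ independent columns of $M$ such that no exchange of a single column for another column of $M$ multiplies the volume $\det(B^TB)^{1/2}$ by more than $h$. This is the stopping rule of \cite[Algorithm 4]{GE96}. The step outputs any $l$-element subset of $\cJ$ containing these $r$ indices. A {\em row step} is defined by transposition and outputs $k$ rows.

The algorithms start with sets $\cI_0$ of $q\ge k$ rows and $\cJ_0$ of $s\ge l$ columns. They output the canonical CUR LRA for the following sets $\cI$ and $\cJ$.
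\begin{itemize}
\item {\em Primitive:} $\cI=\cI_0$ and $\cJ=\cJ_0$, so that $q=k$ and $s=l$.
\item {\em Cynical:} a column step in $W_{\cI_0,\cJ_0}$ gives $\cJ$, and then a row step in $W_{\cI_0,\cJ}$ gives $\cI$.
\item {\em C-A:} beginning with $\cI=\cI_0$, alternately update $\cJ$ by a column step in $W_{\cI,:}$ and $\cI$ by a row step in $W_{:,\cJ}$. Stop after two or more steps.
\end{itemize}

\subsection{Random inputs}

\begin{definition}\label{defin}
An $m\times r$ matrix $G$ is {\em Gaussian} if its entries are independent standard Gaussian variables. It is {\em sparse Gaussian} if this holds for the entries in a fixed set of positions and the other entries vanish. A row set $\cI$ is {\em admissible} if $G_{\cI,:}$ has $r$ Gaussian entries in distinct rows and columns.

A {\em factor-Gaussian} matrix is an $m\times n$ product $A=G\Sigma H$ with a fixed nonsingular $r\times r$ matrix $\Sigma$. Each of the independent factors $G$ and $H^T$ is Gaussian, or sparse Gaussian with an admissible set, or fixed of rank $r$. At least one of them is random.
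\end{definition}

This includes the diagonally scaled, left, right, and sparse classes of \cite{PLSZ17}. For a Gaussian factor every set of at least $r$ rows is admissible. If $\cI$ is not admissible, then all $r\times r$ minors of $G_{\cI,:}$ vanish identically.

\section{Errors of a Canonical CUR LRA}\label{serr}

This section and the next one are deterministic. In both we assume that
$$W=A+E,\qquad \rank(A)=r,\qquad \sigma:=\sigma_r(A),\qquad \epsilon:=\|E\|.$$

\subsection{An exact formula}

\begin{theorem}\label{thexact}
Suppose that $\sigma_r(K)>\epsilon$. Let $Z$ be the $n\times m$ matrix with $Z_{\cJ,\cI}=U$ and zeros elsewhere. Then
\begin{equation}\label{eqexact}
W-CUR=(I_m-WZ)\,E\,(I_n-ZE)^{-1}(I_n-ZW).
\end{equation}
Consequently
\begin{equation}\label{eqpost}
|W-CUR|\le\frac{(1+\|CU\|)(1+\|UR\|)}{1-\epsilon\|U\|}\,|W-W_r|.
\end{equation}
\end{theorem}

\begin{proof}
We have $CUR=WZW$. By (\ref{equ}), $ZWZ=Z$ and $\rank(Z)=r$, and so $Q:=I_n-ZW$ is a projector of rank $n-r$. The matrix $L:=I_n-ZE$ is nonsingular because $\|ZE\|\le\epsilon\|U\|<1$.

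On the null space of $A$ the matrices $W$ and $E$ agree, and hence so do $Q$ and $L$. Thus $L$ maps that null space into the range of $Q$. {\em Both spaces have dimension $n-r$, and so the map is onto.} Therefore, for any vector ${\bf v}$, the vector ${\bf x}:=L^{-1}Q{\bf v}$ satisfies $A{\bf x}={\bf 0}$ and $Q{\bf x}=L{\bf x}=Q{\bf v}$. It follows that
$$(W-CUR){\bf v}=WQ{\bf v}=WQ{\bf x}=(I_m-WZ)W{\bf x}=(I_m-WZ)E{\bf x},$$
which is (\ref{eqexact}).

To obtain (\ref{eqpost}), apply (\ref{eqexact}) with $W_r$ in place of $A$. This is allowed because $\sigma_r(W)\ge\sigma_r(K)>0$ and $\|W-W_r\|\le\epsilon$. Then take norms, noting that $\|WZ\|=\|CU\|$ and $\|ZW\|=\|UR\|$.
\end{proof}

\subsection{An a priori bound}

Define
$$\alpha(\cI):=\min\{\|X\|:~A=XA_{\cI,:}\},\qquad \beta(\cJ):=\min\{\|Y\|:~A=A_{:,\cJ}Y\},$$
where the minimum of the empty set is $\infty$. These numbers do not increase when the index sets grow, and they equal 1 for the sets of all rows and all columns. If both are finite, then the minimizers satisfy $A=XA_{\cI,\cJ}Y$, and so
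\begin{equation}\label{eqsig}
\sigma_r(A_{\cI,\cJ})\ge\frac{\sigma}{\alpha(\cI)\beta(\cJ)}>0.
\end{equation}

\begin{corollary}\label{coprior}
Let $\alpha=\alpha(\cI)$ and $\beta=\beta(\cJ)$ be finite. Suppose that $3\epsilon\le\sigma_r(A_{\cI,\cJ})$, which by (\ref{eqsig}) holds if $3\alpha\beta\epsilon\le\sigma$. Then
$$|W-CUR|\le18\,\alpha\beta\,|W-W_r|.$$
\end{corollary}

\begin{proof}
We have $\sigma_r(K)\ge\sigma_r(A_{\cI,\cJ})-\epsilon\ge\frac23\sigma_r(A_{\cI,\cJ})$, and so $\sigma_r(K)>0$ and $\epsilon\|U\|\le1/2$. The minimizer $X$ satisfies $C=XK-XE_{\cI,\cJ}+E_{:,\cJ}$. Hence $\|CU\|\le\alpha+\alpha/2+1/2\le2\alpha$ by (\ref{equ}). Likewise $\|UR\|\le2\beta$. Substitute these bounds into (\ref{eqpost}).
\end{proof}

\section{The Effect of a Column or Row Step}\label{sstep}

The following lemma is proved in Appendix \ref{sge}.

\begin{lemma}\label{lege} {\rm (Cf. \cite{GE96}.)}
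The matrix $B$ found by a column step in a sketch $M$ with $s$ columns satisfies $\|B^+M\|\le t_s$ and $\sigma_r(M)\le t_s\,\sigma_r(B)$.
\end{lemma}

\begin{theorem}\label{thstep}
Let $\alpha(\cI)$ and $\beta(\cJ)$ be finite, let $\cJ$ have $s$ elements, and suppose that $3t_s\alpha(\cI)\beta(\cJ)\epsilon\le\sigma$. Then $M=W_{\cI,\cJ}$ has rank at least $r$, and a column step in $M$ outputs a set $\cJ'$ such that
$$\beta(\cJ')\le3t_s\,\beta(\cJ).$$
The transposed statement holds for a row step.
\end{theorem}

\begin{proof}
By (\ref{eqsig}), $\sigma_r(A_{\cI,\cJ})\ge3t_s\epsilon$. Hence $\sigma_r(M)\ge\frac23\sigma_r(A_{\cI,\cJ})$, which is positive and at least $2t_s\epsilon$. Lemma \ref{lege} now gives $\epsilon\|B^+\|\le1/2$. Extra columns do not increase $\beta$, and so we may assume that $B=W_{\cI,\cJ'}$.

The $r\times r$ matrix $N:=B^+A_{\cI,\cJ'}=I_r-B^+E_{\cI,\cJ'}$ is nonsingular, with $\|N^{-1}\|\le2$. Thus $A_{:,\cJ'}$ has rank $r$, and $A_{:,\cJ}=A_{:,\cJ'}Y'$ for some $Y'$. Restrict this equation to the rows $\cI$ and multiply it by $B^+$ to obtain
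$$NY'=B^+M-B^+E_{\cI,\cJ}.$$
Therefore $\|Y'\|\le2(t_s+1/2)\le3t_s$. Finally, $A=A_{:,\cJ}Y$ implies that $A=A_{:,\cJ'}Y'Y$.
\end{proof}

\section{Accuracy of Superfast CUR LRA of Random Matrices}\label{smain}

\subsection{The bounds for a random factor}

Fix $0<\delta<1$. For $k\ge r$ write
$$p:=\max\Big\{k-r,\frac12\Big\},\qquad \rho_k:=\frac{e\sqrt k}{p},\qquad
\nu_k:=\begin{cases}\rho_k\,\delta^{-1/p}&\text{for a Gaussian factor,}\\
3^r\sqrt{r\cdot r!}\,(2/\delta)^{5/2}&\text{for a sparse one.}\end{cases}$$
The following theorem is proved in Appendix \ref{srnd}.

\begin{theorem}\label{thrnd}
Let $G$ be a random factor of a factor-Gaussian matrix $A=G\Sigma H$, and let $\cI$ be a fixed admissible set of $k$ rows. Then $G_{\cI,:}$ has rank $r$ almost surely, and each of the bounds
$$\|G_{\cI,:}^+\|\le\nu_k,\qquad \alpha(\cI)\le1+\nu_k\sqrt m$$
holds with probability at least $1-\delta$. If $G$ is Gaussian, then moreover
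\begin{equation}\label{eqmom}
\E\|G_{\cI,:}^+\|^p\le\rho_k^p,\qquad \E(\alpha(\cI)-1)^p\le(\rho_k\sqrt m)^p.
\end{equation}
The transposed statements hold for $H$ and $\beta$. In particular $\rank(A)=r$ almost surely.
\end{theorem}

\subsection{The main theorem and its proof}

If $G$ is random, then fix an admissible set $\cI_0$ of $q$ rows and write $a:=1+\nu_q\sqrt m$. If $G$ is fixed, then let $\cI_0$ contain all rows and write $a:=1$. In the same way let $H$ determine a set $\cJ_0$ of $s$ columns and $b:=1+\nu_s\sqrt n$ or $b:=1$. Initial sets drawn independently of the Gaussian entries are covered by conditioning. C-A does not use $\cJ_0$, and we apply it to $W^T$ if only $H$ is random (see also Remark \ref{reside}).

\begin{theorem}\label{thmain}
Let $A$ be a factor-Gaussian matrix, and define $f$ and $g$ as follows.
\begin{center}
\begin{tabular}{|l|c|c|}\hline
algorithm&$f$&$g$\\\hline
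primitive&$ab$&$f$\\\hline
cynical&$9t_qt_s\,ab$&$f$\\\hline
C-A&$9t_mt_n$&$\max\{f,\,t_na\}$\\\hline
\end{tabular}
\end{center}
Then, with probability at least $1-2\delta$ (at least $1-\delta$ for C-A), the following holds simultaneously for all $E$ with $\|E\|\le\sigma_r(A)/(3g)$. The algorithm applied to $W=A+E$ outputs a CUR LRA such that
$$|W-CUR|\le18f\,|W-W_r|\le18f\,|E|.$$
\end{theorem}

\begin{proof}
By Theorem \ref{thrnd}, each of the bounds $\alpha(\cI_0)\le a$ and $\beta(\cJ_0)\le b$ fails with probability at most $\delta$. Assume that both hold, or for C-A just the first one. By Corollary \ref{coprior} it suffices to show that the final sets satisfy $\alpha(\cI)\beta(\cJ)\le f$.

For the primitive algorithm this is immediate.

For the cynical algorithm apply Theorem \ref{thstep} twice. Since $t_sab\le g$, the column step gives $\beta(\cJ)\le3t_sb$. Since $t_qa\cdot3t_sb\le g$, the row step gives $\alpha(\cI)\le3t_qa$.

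For C-A recall that $\alpha$ and $\beta$ equal 1 on the full index sets. Since $t_na\le g$, Theorem \ref{thstep} gives $\beta(\cJ)\le3t_n$ after the first step. Since $3t_mt_n\le g$, it gives by induction $\alpha(\cI)\le3t_m$ after every row step and $\beta(\cJ)\le3t_n$ after every further column step.
\end{proof}

\begin{remark}
To make the tolerance for $\|E\|$ nonrandom, use $\sigma_r(A)\ge\sigma_r(G)\sigma_r(\Sigma)\sigma_r(H)$ and Theorem \ref{thrnd} for the full index sets. For two random factors this gives $\sigma_r(A)\ge\sigma_r(\Sigma)/(\nu_m\nu_n)$ with probability at least $1-2\delta$. For Gaussian factors, fixed $\delta$, and $m,n\ge2r$, this bound has order $\sigma_r(\Sigma)\sqrt{mn}$.
\end{remark}

\section{Implications, Extensions, and Limitations}\label{sext}

\subsection{Average inputs and the earlier estimates}

The claims of \cite{PLSZ17} about average matrices are obtained by replacing random norms with their expected values. The next corollary supplies these values. Its bounds on $A_{\cI,\cJ}^+$ are those of \cite[Section 5.1]{PLSZ17}, with the same constant.

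\begin{corollary}\label{coav}
Let $G$ and $H^T$ be Gaussian, and fix sets $\cI$ and $\cJ$ of sizes $k,l>r$. Write
$$\lambda:=\frac{\rho_k\rho_l}{\sigma_r(\Sigma)}=\frac{e^2\sqrt{kl}}{(k-r)(l-r)\sigma_r(\Sigma)}.$$
Then $\E\,\alpha(\cI)\beta(\cJ)\le(1+\rho_k\sqrt m)(1+\rho_l\sqrt n)$, $\E\|A_{\cI,\cJ}^+\|\le\lambda$, and
$${\rm Probability}\{\|A_{\cI,\cJ}^+\|>\zeta\lambda\}\le\zeta^{-\min\{k-r,\,l-r\}}\quad{\rm for}~\zeta>1.$$
If $H$ is fixed instead, then $\E\|A_{\cI,:}^+\|\le\rho_k\|(\Sigma H)^+\|$, and similarly if $G$ is fixed.
\end{corollary}

\begin{proof}
The number $\alpha(\cI)$ depends only on $G$, and $\beta(\cJ)$ only on $H$. Furthermore $\|A_{\cI,\cJ}^+\|\le\|G_{\cI,:}^+\|\,\|H_{:,\cJ}^+\|/\sigma_r(\Sigma)$ and $\|A_{\cI,:}^+\|\le\|G_{\cI,:}^+\|\,\|(\Sigma H)^+\|$. By Jensen's inequality, bounds (\ref{eqmom}) remain valid for all smaller positive exponents. Apply them together with independence and Markov's inequality.
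\end{proof}

\begin{remark}
Theorem 6.2 of \cite{PLSZ19} assumes that $\epsilon\le1/(30\lambda)$ and, for $k,l\gg r$, bounds the error by $O(\max\{m/k,n/l\}\,\epsilon)$ with probability $0.7$. Under that assumption $3\epsilon\le\sigma_r(A_{\cI,\cJ})$ with probability at least $0.9$, by Corollary \ref{coav}. Corollary \ref{coprior} and Theorem \ref{thrnd} with $\delta=0.1$ then give the error bound $18ab\,\epsilon=O(\sqrt{mn/(kl)}\,\epsilon)$, again with probability $0.7$. Our factor does not involve the condition number of $\Sigma$.

This order is optimal. As $E\to0$, the matrices $CU$ and $UR$ tend to solutions of $A=XA_{\cI,:}$ and $A=A_{:,\cJ}Y$. So the outer factors in (\ref{eqexact}) tend to matrices of norms at least $\alpha-1$ and $\beta-1$, and for a suitable rank-one direction of $E$ the limit of $|W-CUR|/|E|$ is at least $(\alpha-1)(\beta-1)$. Finally $\alpha\ge\|G\|_F/\|G_{\cI,:}\|_F$, which whp has order $\sqrt{m/k}$, and similarly for $\beta$.
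\end{remark}

\subsection{Other initializations, subalgorithms, and pre-processing}

\begin{remark}\label{reside}
Let $G$ be fixed and $H^T$ Gaussian, but start C-A from an arbitrary row set. The first step may then return any set $\cJ$ of $l$ columns. Define $b:=1+\nu_l\sqrt n$ with $\delta/\binom nl$ in place of $\delta$. With probability at least $1-\delta$ all such sets satisfy $\beta(\cJ)\le b$. Hence Theorem \ref{thmain} still holds after two steps, with $f=g=3t_mb$.
\end{remark}

\begin{remark}
Bound (\ref{eqpost}) holds however $\cI$ and $\cJ$ were found. It replaces the a posteriori estimate of \cite[Section 4.2]{PLSZ17} and applies to any subalgorithm that controls $\|U\|$, such as the LU-based one of \cite{P00}.
\end{remark}

\begin{remark}
Let $A=S\Sigma T^T$ be the compact SVD of any fixed matrix of rank $r$, and let $\Omega$ be a Gaussian multiplier with at least $r$ columns. Then $T^T\Omega$ is Gaussian, and so $A\Omega$ is factor-Gaussian. Theorem \ref{thmain} allows the perturbation to depend on $\Omega$, and so it applies to the pre-processed matrix $W\Omega=A\Omega+E\Omega$.
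\end{remark}

\subsection{Two corrections for sparse inputs}

In \cite[Section 2.3]{PLSZ17} the submatrices of a sparse factor-Gaussian matrix are taken to have rank $r$ again. For the initial sets this is our hypothesis of admissibility. It does not follow from the absence of zero rows and columns, and without any such hypothesis the result is false.

\begin{example}
Let $r=2$, $G=({\bf u}~|~\gamma{\bf e}_i)$, and $H^T=({\bf v}~|~\gamma'{\bf e}_j)$, for Gaussian ${\bf u}$, ${\bf v}$, $\gamma$, and $\gamma'$. Both factors have rank 2 and no zero rows or columns. For $W=GH={\bf uv}^T+\gamma\gamma'{\bf e}_i{\bf e}_j^T$, a bound proportional to the perturbation requires an exact output.

Consider an algorithm that reads at most $N$ entries and is not told $i$ and $j$. For some pair $(i,j)$, its run on ${\bf uv}^T$ skips that entry with probability at least $1-N/(mn)$. In this event it gives the same output for $W$, and almost surely this output differs from $W$.
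\end{example}

\begin{remark}
For an $r\times r$ sparse Gaussian matrix $B$ of full rank, \cite[Appendix A.3]{PLSZ17} states that ${\rm Probability}\{\|B^{-1}\|\ge1/x\}\le\sqrt{2r/\pi}\,x$. This fails for a diagonal pattern with $r>1$, where the probability is asymptotic to $r\sqrt{2/\pi}\,x$ as $x\to0$. For a triangular pattern, $\|B^{-1}\|^{1/r}\to2$ almost surely as $r\to\infty$ \cite{VT98}. Thus a value of $\nu_k$ valid for all patterns must grow at least exponentially in $r$. We have not optimized ours. For C-A it affects only the tolerance for $\|E\|$, and the error factor $f$ is the same as for dense inputs.
\end{remark}

\bigskip
\noindent{\bf\Large Appendix}
\appendix

\section{Random Factors: Proof of Theorem \ref{thrnd}}\label{srnd}

Split the rows of $G$ into a matrix $B$ of rank $r$, made of some or all of the rows in $\cI$, and a matrix $G'$ of the remaining rows. Then $G=(GB^+)B$ and $\|BB^+\|=1$, and so
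\begin{equation}\label{eqsplit}
\|G_{\cI,:}^+\|\le\|B^+\|,\qquad \alpha(\cI)\le\|GB^+\|\le1+\|G'B^+\|.
\end{equation}
The last term is 0 if $G'$ is empty. In both cases below $G'$ is independent of $B$.

\subsection{Gaussian factors}

Take $B:=G_{\cI,:}$, which has rank $r$ almost surely. By Markov's inequality it suffices to prove (\ref{eqmom}). The length $\chi_d$ of a Gaussian vector of dimension $d$ has the moments
$$\mu_d(x):=\E\chi_d^x=2^{x/2}\,\Gamma\Big(\frac{d+x}2\Big)\Big/\Gamma\Big(\frac d2\Big),\qquad x>-d.$$
By Jensen's inequality $\mu_d(p)^{1+2/p}\le\mu_d(p+2)=(d+p)\mu_d(p)$, and so $\mu_d(p)\le(d+p)^{p/2}$.

If ${\bf u}$ is a top left singular vector of a matrix $N$, then $\|{\bf w}^TN\|\ge|{\bf w}^T{\bf u}|\,\|N\|$. For a Gaussian vector ${\bf w}$ independent of $N$ this gives
\begin{equation}\label{eqtest}
\E\|N\|^p\le\E\|{\bf w}^TN\|^p/\mu_1(p).
\end{equation}

By (\ref{eqdist}), $\|{\bf e}_1^TB^+\|$ is distributed as $1/\chi_{k-r+1}$. By the orthogonal invariance of $B$, any fixed unit vector can replace ${\bf e}_1$. So (\ref{eqtest}) for $N=B^+$ reads
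$$\E\|B^+\|^p\le\omega:=\mu_r(p)\,\mu_{k-r+1}(-p)/\mu_1(p).$$
Next take $N=G'B^+$. Given ${\bf w}$, the vector ${\bf w}^TG'$ is $\|{\bf w}\|$ times a Gaussian vector independent of $B$. Hence
$$\E\|G'B^+\|^p\le\mu_{m-k}(p)\,\omega\le m^{p/2}\omega.$$

In view of (\ref{eqsplit}) it remains to check that $\omega\le\rho_k^p$. If $p=k-r\ge1$, then $\mu_r(p)\le k^{p/2}$ and $\mu_{p+1}(-p)=1/\mu_1(p)$. Stirling's bound $\Gamma(y)\ge\sqrt{2\pi}\,y^{y-1/2}e^{-y}$ and the inequality $(1+1/p)^p\ge2$ give
$$\mu_1(p)^2\ge\frac2e\Big(\frac{p+1}e\Big)^p\ge\Big(\frac pe\Big)^p,$$
and so $\omega\le k^{p/2}(e/p)^p=\rho_k^p$. If $k=r$, then $p=1/2$, $\mu_r(p)\le r^{1/4}$ by Jensen's inequality, $\mu_1(-1/2)=1.720\ldots$, and $\mu_1(1/2)=0.822\ldots$. Hence $\omega\le2.1\,r^{1/4}<\sqrt{2e}\,r^{1/4}=\rho_r^p$. \qed

\subsection{Sparse Gaussian factors}

By admissibility we can choose and order $r$ rows in $\cI$ so that they form a matrix $B$ with Gaussian diagonal entries $\gamma_1,\dots,\gamma_r$. Let $D_j$ be its $j$th leading principal minor, with $D_0=1$. Inductively, $D_{j-1}\ne0$ almost surely, and $D_j=D_{j-1}(\gamma_j+c_j)$ where $D_{j-1}$ and $c_j$ do not involve $\gamma_j$. Among intervals of a given length the centered one has the largest Gaussian measure, and so $\E|\gamma_j+c|^{-1/2}\le\mu_1(-1/2)<\sqrt3$ for every constant $c$. Conditioning on the entries other than $\gamma_j$, for $j=r,\dots,1$, we obtain
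$$\E|\det B|^{-1/2}\le3^{r/2}.$$

Each entry of the adjugate $\adj B$ is a sum of at most $(r-1)!$ orthonormal monomials in the Gaussian entries. The entries of $G'$ are independent and centered, with variances at most 1. Therefore
$$\E\|\adj B\|_F^2\le r\cdot r!,\qquad \E\|G'\adj B\|_F^2\le m\,r\cdot r!.$$
By Markov's inequality, each of the bounds
$$|\det B|^{-1}\le3^r(2/\delta)^2,\qquad \|\adj B\|_F^2\le2r\cdot r!/\delta,\qquad \|G'\adj B\|_F^2\le2mr\cdot r!/\delta$$
fails with probability at most $\delta/2$. Since $B^{-1}=\adj B/\det B$, the first two give $\|B^{-1}\|\le\nu_k$, and the first and the third give $\|G'B^{-1}\|\le\nu_k\sqrt m$. Now apply (\ref{eqsplit}). \qed

\section{Locally Maximal Volume: Proof of Lemma \ref{lege}}\label{sge}

Write a column of $M$ outside $B$ as ${\bf x}=B{\bf y}+{\bf z}$, where ${\bf y}=B^+{\bf x}$ and ${\bf z}$ is orthogonal to the range of $B$. Volume is base times height, and substituting ${\bf x}$ for the $i$th column changes the height from $d_i$ to $(y_i^2d_i^2+\|{\bf z}\|^2)^{1/2}$. Hence $y_i^2+\|{\bf z}\|^2/d_i^2\le h^2$. By (\ref{eqdist}), $\sum_id_i^{-2}=\|B^+\|_F^2\ge\sigma_r(B)^{-2}$, and so summing over $i$ gives
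\begin{equation}\label{eqcol}
\|{\bf y}\|^2+\|{\bf z}\|^2/\sigma_r(B)^2\le rh^2.
\end{equation}
There are $s-r$ such columns, and $\|(N_1~|~N_2)\|^2\le\|N_1\|^2+\|N_2\|_F^2$ for any two blocks. Therefore $\|B^+M\|^2\le1+(s-r)rh^2=t_s^2$.

Let $\Pi$ be the orthogonal projector whose null space is spanned by the top $r-1$ left singular vectors of $B$. Then $\|\Pi B\|=\sigma_r(B)$. The sum $\Pi{\bf x}=\Pi B{\bf y}+{\bf z}$ is orthogonal, and so $\|\Pi{\bf x}\|^2\le rh^2\sigma_r(B)^2$ by (\ref{eqcol}). The same block inequality gives $\|\Pi M\|\le t_s\sigma_r(B)$. Finally $\sigma_r(M)\le\|\Pi M\|$ because $\rank(M-\Pi M)<r$. \qed

\end{document}
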